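# Observer-Free Local Synchronization of Mechanical Systems With a Nonlinear Oscillatory Leader on All Rooted Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one smooth, time-invariant coupling of relative positions and velocities can synchronize uncertain, fully actuated mechanical systems to a leader with known nonlinear dynamics on every fixed directed graph rooted at the leader. The leader moves on a compact invariant set without equilibria. A coupling gain is called admissible if it makes the linearized errors uniformly exponentially stable on all such graphs. An adaptive controller then achieves synchronization locally, in a neighborhood that depends on the graph. For a smooth leader with at least two degrees of freedom, we prove that an admissible state-dependent gain exists if and only if the leader's variational equation has subexponential growth. For one degree of freedom, we construct an admissible gain for every compact family of oscillations of a smooth conservative leader, including the pendulum. In contrast, a constant gain is admissible on two nested oscillations if and only if the restoring force on their range is linear, a hyperbolic sine, or of Tzitzéica type.

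## I. Introduction

Harmonic oscillators coupled through relative velocities synchronize on every directed graph with a spanning tree, whatever its size and weights [2]. Wang [1] transferred this property to uncertain mechanical systems following a harmonic leader. That scheme needs no distributed observer, and its gains do not depend on the network. However, the leader must be linear, while the pendulums [3] discussed in [1] are not. This paper studies which nonlinear leaders allow a scheme of the same kind.

Existing designs for more general leaders use additional resources. These include a sufficiently strong coupling [4], coupling gains that increase adaptively [5], communicated observer states [6], [7], and discontinuous feedback [8]; see also [9] for distributed tracking from physical measurements. In return, such designs typically converge globally or semiglobally.

The closest result with a fixed, network-independent gain is due to Tuna [10]. It treats time-varying linear agents whose free motion is stable. This hypothesis fails along an oscillation whose period varies to first order with the energy, because nearby motions drift apart in phase. Such drift can be overcome by coupling into every state equation or by exchanging controller states [11], but a mechanical follower can only apply a force. The fragility of constant relative feedback in large networks is studied in [12].

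We keep the adaptive structure of [1] and let the coupling gain depend on the follower's own state. The followers know the leader's vector field and a compact invariant set, free of equilibria, on which it moves. We obtain three results on admissible gains, each of which yields local synchronization on every fixed rooted graph.

1. For a smooth leader with at least two degrees of freedom, force coupling can reproduce the effect of full-state coupling exactly over short intervals. An admissible gain therefore exists precisely when the leader's variational equation has subexponential growth (Theorem 1).
2. For a smooth conservative leader with one degree of freedom, an explicit gain is admissible on any compact family of oscillations (Theorem 2).
3. For such a leader, constant gains are admissible on two nested oscillations only for the forces $q$, $\sinh q$ and $e^q-e^{-2q}$, up to translation and scaling. These three forces work at every amplitude (Theorem 3).

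Proposition 1 shows that the locality cannot be removed in general.

Our modal equation is the master stability equation of [13]. Time-varying memoryless gains are the subject of Brockett's stabilization problem [14], and the transformation behind Theorem 2 is of Darboux type [15]. Theorem 3 uses the squared-eigenfunction method for finite-gap Hill equations [16], [17]. Hill equations driven by an oscillator are studied in [18], [19], with examples having finitely many instability tongues in [18]. The hyperbolic sine and Tzitzéica forces are known from the classification of integrable Klein–Gordon equations [20], [21]. The sine appears there too, but it fails here.

## II. Preliminaries

### A. Graph Theory

The leader has index $0$ and the followers have indices $1,\dots,n$. The constant weight $w_{ij}$ is positive if follower $i$ senses agent $j\ne i$, and zero otherwise. The graph is *rooted* if every follower is linked to the leader by a chain of such relations. Define $H\in\mathbb R^{n\times n}$ by $H_{ii}=\sum_{j=0}^n w_{ij}$ and $H_{ij}=-w_{ij}$ for $i\ne j$.

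*Lemma 1:* A number $\lambda$ is an eigenvalue of $H$ for some rooted graph if and only if $\operatorname{Re}\lambda>0$.

*Proof:* Necessity is standard [22]. A real $\lambda>0$ is realized by one follower. Otherwise, arrange $n\ge3$ followers in a directed ring with weight $w=|\operatorname{Im}\lambda|/\sin(2\pi/n)$. Let each sense the leader with weight $w_0=\operatorname{Re}\lambda-|\operatorname{Im}\lambda|\tan(\pi/n)$, which is positive for large $n$. The eigenvalues $w_0+w(1-e^{\pm2\pi\mathrm i/n})$ are $\lambda$ and $\bar\lambda$. ■

### B. Equations of Motion of Mechanical Systems

Follower $i$ obeys

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^m, \tag{1}$$

with smooth coefficients and the usual properties [1], [23].

*Property 1:* $M_i$ is symmetric and bounded below by a positive multiple of the identity.

*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

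*Property 3:* $M_i\dot z+C_iz+g_i=Y_i(q_i,\dot q_i,z,\dot z)a_i$, where $Y_i$ is known and the constant vector $a_i$ is unknown.

### C. Hill's Equation

Let $p$ be real, continuous and $T$-periodic, and let $\Delta(E)$ be the trace of the monodromy matrix of

$$\ddot y+(E+p(t))y=0. \tag{2}$$

We use the following classical facts [24, Ch. 2–3], [25, Ch. 2].

*Property 4:* If $\Delta(E)\in[-2,2]$, then $E$ is real. The roots of $\Delta^2=4$ are $E_0<E_1\le E_2<E_3\le E_4<\cdots$. On the real line, $|\Delta|>2$ exactly on $(-\infty,E_0)$ and on the gaps $(E_{2k-1},E_{2k})$. At $E_0$ we have $\Delta=2$, and the periodic solution has no zeros. At $E_{2k-1}$ and $E_{2k}$ we have $\Delta=2(-1)^k$, and the nontrivial periodic or antiperiodic solutions have $k$ zeros in $[0,T)$.

*Property 5:* The Dirichlet eigenvalues on $[t,t+T]$ satisfy $\mu_k(t)\in[E_{2k-1},E_{2k}]$. The solution with $y(t)=0$ and $\dot y(t)=1$ satisfies

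$$y(t+T)=T\prod_{k\ge1}\frac{\mu_k(t)-E}{(k\pi/T)^2}.$$

## III. Adaptive Oscillatory Synchronization

Write $x_i=[q_i^T,\dot q_i^T]^T$ and $B=[0,I_m]^T$. The leader obeys

$$\ddot q_0=-f(x_0),\qquad\text{equivalently}\qquad \dot x_0=X(x_0). \tag{3}$$

Let $X^t$ be the flow of $X$. We assume that $x_0(0)$ lies in a compact set $\Omega$ that contains no equilibrium and satisfies $X^t(\Omega)=\Omega$. The function $f$ is smooth near $\Omega$; in Sections III-A and III-D, class $C^1$ suffices.

### A. Control Scheme and Similarity Decomposition

Let $G=[G_P,G_D]:\mathbb R^{2m}\to\mathbb R^{m\times2m}$ be a $C^1$ gain. Define the reference velocity $z_i$ and the sliding vector $s_i$ by

$$\dot z_i=-f(x_i)-G(x_i)\sum_{j=0}^nw_{ij}(x_i-x_j),\qquad s_i=\dot q_i-z_i. \tag{4}$$

With symmetric positive definite $K_i$ and $\Gamma_i$, we apply the Slotine–Li law [23]

$$\tau_i=-K_is_i+Y_i(q_i,\dot q_i,z_i,\dot z_i)\hat a_i,\qquad \dot{\hat a}_i=-\Gamma_iY_i^Ts_i. \tag{5}$$

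*Remark 1:* No controller state is exchanged. For $f=\alpha q$ and $G=[0,I_m]$, this is the scheme of [1], up to the constant of integration in $z_i$. Defining $z_i$ by a differential equation follows [9].

Put $\tilde a_i=\hat a_i-a_i$ and $\zeta_i=x_i-x_0-Bs_i$. The closed loop satisfies

$$\begin{aligned}
\dot\zeta_i&=X(x_i)-X(x_0)-BG(x_i)\textstyle\sum_{j=1}^n H_{ij}(\zeta_j+Bs_j),\\
M_i\dot s_i+C_is_i&=-K_is_i+Y_i\tilde a_i .
\end{aligned} \tag{6}$$

On the invariant set $s=0$, $\tilde a=0$, its linearization at $\zeta=0$ has the matrix

$$\mathcal A(t)=I_n\otimes DX(x_0)-H\otimes BG(x_0).$$

A similarity transformation that triangularizes $H$ makes $\mathcal A$ block triangular. For $x_0(0)=x$, the diagonal blocks give

$$\dot\delta=\big[DX(X^t(x))-\lambda BG(X^t(x))\big]\delta, \tag{7}$$

where $\lambda$ runs over the eigenvalues of $H$. Let $\Psi_\lambda(t,x)$ be the transition matrix of (7), let $\Phi=\Psi_0$, and set

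$$\Lambda_G(\lambda)=\lim_{t\to\infty}\frac1t\log\max_{x\in\Omega}\|\Psi_\lambda(t,x)\|. \tag{8}$$

The limit exists by subadditivity. The number $\Lambda_0=\Lambda_G(0)$ is the growth rate of the leader's variational equation and does not depend on $G$.

*Definition 1:* The gain $G$ is *admissible* on $\Omega$ if $\Lambda_G(\lambda)<0$ whenever $\operatorname{Re}\lambda>0$.

The off-diagonal blocks are bounded. Hence, by Lemma 1, admissibility is equivalent to uniform exponential stability of $\dot\zeta=\mathcal A(t)\zeta$ on every rooted graph. Let

$$V_i=\tfrac12s_i^TM_is_i+\tfrac12\tilde a_i^T\Gamma_i^{-1}\tilde a_i .$$

*Lemma 2:* Fix a rooted graph.

1. Suppose that $\Lambda_G(\lambda)<0$ for all eigenvalues of $H$. Then $(\zeta,s,\tilde a)=0$ is stable. If $|\zeta(0)|^2+\sum_iV_i(0)$ is sufficiently small, all signals are bounded, $q_i-q_0\to0$, and $\dot q_i-\dot q_0\to0$.
2. If $\Omega$ is a periodic orbit and $\Lambda_G(\lambda)>0$ for some eigenvalue of $H$, then $(\zeta,s,\tilde a)=0$ is unstable.

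*Proof:* Property 2 gives $\dot V_i=-s_i^TK_is_i$. Thus $s$ is square integrable, and $s$ and $\tilde a$ remain small if $\sum_iV_i(0)$ is small.

Uniform exponential stability provides a bounded, uniformly positive definite $P(t)$ with $\dot P+P\mathcal A+\mathcal A^TP=-I$. By (6), $\dot\zeta=\mathcal A\zeta+o(|\zeta|)+O(|s|)$, uniformly in $t$. Near the origin we therefore have

$$\frac d{dt}\,\zeta^TP\zeta\le-\tfrac12|\zeta|^2+c|s|^2$$

for some constant $c$. So $\zeta$ remains small and all signals, including $\dot s$, are bounded. Barbalat's lemma gives $s\to0$, and the inequality then gives $\zeta\to0$.

For the second assertion, restrict to $s=0$, $\tilde a=0$. The linearization is periodic and has a multiplier outside the closed unit disc, which implies instability [26, Ch. 13]. ■

*Remark 2:* With $z_i(0)=\dot q_i(0)$, any given bound on the parameter errors can be accommodated by taking $\Gamma_i$ large. How large depends on the graph.

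### B. Two or More Degrees of Freedom

Let $\mathcal U$ be a bounded open neighborhood of $\Omega$ such that $f$ is smooth near its closure. The next lemma shows that a force feedback can contract all $2m$ state components by the same factor, for all $\lambda$ at once.

*Lemma 3:* Let $m\ge2$. For every sufficiently small $d>0$, there is a smooth real matrix $G^*(t,x)$ on $[0,d]\times\mathcal U$, vanishing for $t$ near $0$ and $d$, with the following property. For all $\lambda\in\mathbb C$ and $x\in\mathcal U$, the transition matrix over $[0,d]$ of

$$\dot\delta=\big[DX(X^t(x))-\lambda BG^*(t,x)\big]\delta$$

equals $e^{-\lambda}\Phi(d,x)$.

*Proof:* Put $\bar B(t)=\Phi(t,x)^{-1}B$. Along $X^t(x)$, write $R=\partial f/\partial q$ and $D=\partial f/\partial\dot q$. For any row vector $\ell=[\ell^P,\ell^D]$, the adjoint equation shows that $\psi(t)=\ell\bar B(t)$ satisfies

$$\ddot\psi=\dot\psi D+\psi(\dot D-R),\qquad \psi(0)=\ell^D,\qquad \dot\psi(0)=\ell^DD(0)-\ell^P. \tag{9}$$

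In particular, $\psi(0)$ and $\dot\psi(0)$ determine $\ell$.

*Step 1: three instants.* Fix linearly independent row vectors $a,b\in\mathbb R^m$, and take

$$\ell=\ell(x)=\big[\tfrac12(aD(0)-b),\ a\big].$$

Then $\psi=a$ and $2\dot\psi-\psi D=b$ at $t=0$. For small $d$, the vector $\psi$ does not vanish on $[0,d]$. We claim that, for small $d$ and all $x\in\mathcal U$:

> If $\chi(t)=\ell'\bar B(t)$ is parallel to $\psi(t)$ at three distinct instants of $[0,d]$, then $\ell'$ is a multiple of $\ell$.

Otherwise there are counterexamples with $d\to0$. Subtracting multiples of $\ell$, we may take $\ell'$ to be a unit vector orthogonal to $\ell$. Pass to a subsequence along which $x$ and $\ell'$ converge.

Each $2\times2$ minor formed from $\chi$ and $\psi$ has three zeros in $[0,d]$. By Rolle's theorem, the limiting minors vanish at $t=0$ together with their first two derivatives. In the limit, therefore, $\chi(t)=c(t)\psi(t)+O(t^3)$ with a smooth scalar $c$.

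Substituting this into the differential equation in (9) gives $\ddot c(0)a+\dot c(0)b=0$, so $\dot c(0)=0$. Hence $(\chi,\dot\chi)=c(0)(\psi,\dot\psi)$ at $t=0$, and $\ell'=c(0)\ell$. This contradiction proves the claim.

*Step 2: one direction.* Let $v(x)$ be a smooth column vector with $\ell v=1$, and let $[t_0,t_0+3\varepsilon]\subset[0,d]$. For $0<\sigma<1$, consider the distinct instants

$$t_1=t_0+\varepsilon\sigma,\qquad t_2=t_0+\varepsilon(2-\sigma),\qquad t_3=t_0+\varepsilon(2+\sigma).$$

We seek $U_1,U_2,U_3\in\mathbb R^m$ such that

$$\psi(t_1)U_1=\psi(t_2)U_2=1,\qquad \bar B(t_1)U_1-\bar B(t_2)U_2+\bar B(t_3)U_3=v. \tag{10}$$

These $2m+2$ equations have full row rank. Indeed, a dependence with coefficients $(c_1,c_2,\ell')$ means

$$\chi(t_1)=-c_1\psi(t_1),\qquad\chi(t_2)=c_2\psi(t_2),\qquad\chi(t_3)=0.$$

Step 1 makes $\ell'$ a multiple of $\ell$. The last equality then gives $\ell'=0$, and so $c_1=c_2=0$.

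Take the minimum-norm solution of (10), which is smooth in $(\sigma,x)$. Multiplying the vector equation by $\ell$ shows that $\psi(t_3)U_3=1$ as well.

Choose a smooth $g$ with $g(0)=0$, $g(1)=1$ and $g'$ supported in $[1/4,3/4]$. On $[t_0,t_0+3\varepsilon]$, define

$$u(t_j(\sigma))=(-1)^{j-1}\varepsilon^{-1}g'(\sigma)U_j(\sigma),\qquad G^*(t,x)=u(t)\,\ell\,\Phi(t,x)^{-1},$$

with $u=0$ at the four instants $t_0+k\varepsilon$. Then $\eta=\Phi^{-1}\delta$ satisfies $\dot\eta=-\lambda\bar Bu\,(\ell\eta)$. Since $\psi(t_j)U_j=1$, integrating the scalar equation for $\ell\eta$ gives

$$\ell\eta(t_j(\sigma))=e^{-\lambda g(\sigma)}\,\ell\eta(t_0),\qquad j=1,2,3.$$

Thus $\ell\eta$ runs through the same values three times. Adding the three contributions and using (10), we obtain

$$\begin{aligned}
\eta(t_0+3\varepsilon)&=\eta(t_0)-\Big(\lambda\int_0^1g'e^{-\lambda g}\,d\sigma\Big)v\,\ell\eta(t_0)\\
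&=\big[I+(e^{-\lambda}-1)v\ell\big]\eta(t_0).
\end{aligned} \tag{11}$$

*Step 3: all directions.* Because $m\ge2$, the independent pairs $(a,b)$ form a nonempty open subset of $\mathbb R^{2m}$, which contains a basis. The map $(a,b)\mapsto\ell(x)$ is a linear isomorphism. We thus obtain a smooth basis $\ell_1(x),\dots,\ell_{2m}(x)$ with a smooth dual basis $v_1(x),\dots,v_{2m}(x)$.

Divide $[0,d]$ into $2m$ equal intervals, and apply Step 2 with $(\ell_k,v_k)$ on the $k$-th. The product of the matrices in (11) is $e^{-\lambda}I$. ■

We now replace the time dependence of $G^*$ by a dependence on the state.

*Theorem 1:* Let $m\ge2$, and let $\Omega$ be a compact invariant set of the smooth leader (3) that contains no equilibrium. There is a smooth, compactly supported gain $G$, depending only on $f$ and $\Omega$, such that

$$\Lambda_G(\lambda)\le\Lambda_0-\operatorname{Re}\lambda\qquad\text{whenever }\operatorname{Re}\lambda>0. \tag{12}$$

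An admissible gain exists if and only if $\Lambda_0\le0$. In that case, (4) and (5) with this $G$ achieve local synchronization, in the sense of Lemma 2, on every rooted graph.

*Proof:* We first construct disjoint cross-sections by a standard argument (cf. [27]). By compactness, there are finitely many closed $(2m-1)$-dimensional discs in $\mathcal U$, transversal to $X$, such that every open orbit segment in $\Omega$ of duration $2$ meets a core. Here a core is a fixed compact subset of the interior of a disc.

Process the discs in turn. An orbit meets the previously processed discs at isolated times. Each point of the current core therefore has a small disc around it which misses them after an arbitrarily short shift along the flow. Cover the current core by the cores of finitely many such small discs, and choose their shifts distinct and shorter than $1/2$. For sufficiently short shifts, the shifted discs are disjoint and lie in $\mathcal U$.

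The result is a finite disjoint union $\Sigma$ of transversal discs such that every open orbit segment in $\Omega$ of duration $3$ meets a core. Take $d$ so small that Lemma 3 applies and $(t,x)\mapsto X^t(x)$ embeds $[0,d]\times\Sigma$. Let $\rho\ge0$ be smooth, supported in the interior of $\Sigma$, and equal to $3$ on the cores. Define

$$G(X^t(x))=\rho(x)G^*(t,x),\qquad (t,x)\in[0,d]\times\Sigma,$$

and $G=0$ elsewhere. This gain is smooth and compactly supported.

Outside these flow boxes, (7) is the variational equation. By Lemma 3 with $\rho(x)\lambda$ in place of $\lambda$, a complete passage starting at $x\in\Sigma$ contributes only the extra scalar factor $e^{-\lambda\rho(x)}$. Over $[0,t]$, the values of $\rho$ at complete passages add up to at least $t$ minus a constant. At most two passages are incomplete, and each lasts at most $d$. Hence

$$\|\Psi_\lambda(t,x)\|\le c_\lambda e^{-t\operatorname{Re}\lambda}\|\Phi(t,x)\|,\qquad x\in\Omega,\ t\ge0.$$

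This proves (12) and the sufficiency of $\Lambda_0\le0$.

Conversely, let $G$ be any admissible gain. Since $\Psi_\lambda$ is entire in $\lambda$, the functions under the limit in (8) are continuous and subharmonic. They are nonincreasing along $t=2^k$, so $\Lambda_G$ is subharmonic. A subharmonic function equals its upper limit along a segment ending at the point considered, because a segment is non-thin at its endpoints [28, Thm. 3.8.3]. Therefore $\Lambda_0=\limsup_{\lambda\downarrow0}\Lambda_G(\lambda)\le0$. ■

*Remark 3:* The condition $\Lambda_0\le0$ holds on any periodic orbit whose multipliers lie in the closed unit disc, regardless of Jordan blocks. It also holds on any compact union of regular Liouville tori of an integrable leader, since $\Phi$ grows at most linearly in action-angle variables. If $\Lambda_0>0$, (12) still gives local synchronization whenever all eigenvalues of $H$ have real part above $\Lambda_0$, whatever their imaginary parts.

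### C. One Degree of Freedom

For $m=1$, system (10) has more equations than unknowns, and a different construction is needed. From now on, the leader is the scalar oscillator $\ddot q=-f(q)$, with $f=U'$ and energy $h=\dot q^2/2+U(q)$. An *oscillation* is a nonconstant periodic solution.

Let $q(t;h)$ be a smooth family of oscillations, with $h$ in a compact interval (possibly a point) and with $t=0$ at the left turning point. The family extends to a slightly larger open interval. Denote the least period by $T(h)$, and put

$$p=f'(q),\qquad\psi=\partial_tq,\qquad\chi=\partial_hq.$$

Both $\psi$ and $\chi$ solve (2) with $E=0$. Differentiating the energy and the periodicity relation with respect to $h$ gives

$$\psi\dot\chi-\dot\psi\chi=1,\qquad \chi(t+T)=\chi(t)-T'(h)\psi(t). \tag{13}$$

With $\delta$ now denoting the position component, (7) reads

$$\ddot\delta+p\delta+\lambda(G_D\dot\delta+G_P\delta)=0. \tag{14}$$

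Choose $\kappa>0$ so that $\theta=\kappa T'(h)/\pi$ satisfies $|\theta|<1/2$ on the family. Define a phase $\phi(t;h)$ by $\phi(kT/2)=k\pi$ for integers $k$, and by

$$-\cot\phi-\theta\int_0^\phi\sin^2\sigma\,d\sigma=\kappa\,\frac{\chi}{\psi}, \tag{15}$$

where $\phi\in(k\pi,(k+1)\pi)$ for $t\in(kT/2,(k+1)T/2)$. With $S=\sin\phi$, set

$$a=\sqrt{1+S^2+\theta S^4},\qquad b=\frac{1+2\theta S^2}{a},\qquad\varrho=\frac{a\psi}{S},$$

$$G_D=b\,\dot\phi,\qquad G_P=-G_D\,\dot\varrho/\varrho. \tag{16}$$

*Theorem 2:* Let $f$ be smooth, and let $\Omega$ be the union of the orbits of the above family. Then (16) defines a smooth function of $(q,\dot q)$ near $\Omega$, with $G_D>0$, and any smooth extension of it is admissible on $\Omega$. Consequently, (4) and (5) achieve local synchronization on every rooted graph.

*Proof:* The left side of (15) has $\phi$-derivative $(1-\theta S^4)/S^2>0$. By (13), the right side has $t$-derivative $\kappa/\psi^2$. Both increase from $-\infty$ to $\infty$ on the indicated intervals, so $\phi$ is well defined.

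At the endpoints, the reciprocals of the two sides are smooth and have simple zeros with negative slope. The implicit function theorem shows that $\phi$ is smooth in $(t,h)$ and that $\dot\phi>0$. Moreover, (13) and $\pi\theta=\kappa T'$ give $\phi(t+T)=\phi(t)+2\pi$.

Put $r=\psi/S$ and $c=a-bS^2=(1-\theta S^4)/a>0$. Differentiating (15) yields

$$r^2\dot\phi\,ac=\kappa. \tag{17}$$

Hence $r$ and $\varrho=ra$ are smooth, positive and periodic. By (13), $(t\bmod T,h)$ are coordinates near $\Omega$, so (16) is a smooth function of the state.

Let primes denote $d/d\phi$ and put $C=\cos\phi$, so that $a'=bSC$. Consider the auxiliary equation

$$\xi''+\lambda b\,\xi'+\xi=0,\qquad\operatorname{Re}\lambda>0. \tag{18}$$

We have $(|\xi|^2+|\xi'|^2)'=-2b|\xi'|^2\operatorname{Re}\lambda$. The norm of each nonzero solution therefore decreases strictly over a period. By compactness, (18) is exponentially stable, uniformly in $h$.

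For a solution of (18), define

$$Z=S\xi'-C\xi,\qquad \eta=SZ+\lambda a\xi.$$

From $Z'=-\lambda bS\xi'$ and $a'=bSC$, we obtain

$$\eta'=(C-\lambda bS)Z+\lambda a\xi',\qquad S\eta'-C\eta=\lambda cZ, \tag{19}$$

$$\Big(\frac\eta a\Big)'=\frac c{a^2}(CZ+\lambda a\xi'),\qquad\Big(\frac Za\Big)'=-\frac{bS}{a^2}(CZ+\lambda a\xi'). \tag{20}$$

Let $\delta=r\eta$, so that $\delta/\varrho=\eta/a$. By (17) and (19),

$$\psi\dot\delta-\dot\psi\delta=r^2\dot\phi\,(S\eta'-C\eta)=\lambda\kappa Z/a.$$

Differentiating with respect to $t$ and using (20) and (17) gives

$$\psi(\ddot\delta+p\delta)=-\lambda\kappa\frac{bS}{c}\,\frac d{dt}\Big(\frac\delta\varrho\Big)=-\lambda\psi\,b\dot\phi\,\Big(\dot\delta-\frac{\dot\varrho}{\varrho}\delta\Big).$$

The zeros of $\psi$ are isolated, so $\delta$ solves (14) with the gain (16).

Finally, the periodic linear map $(\xi,\xi')\mapsto(\eta,\eta')$ has determinant $\lambda^2ac\ne0$. Thus (14) and (18) are related by an invertible periodic transformation, and (14) is exponentially stable uniformly on $\Omega$. ■

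The harmonic scheme of [1] converges globally. This is impossible when the period varies to first order with the energy.

*Proposition 1:* Let $f$ be smooth, and let $G$ be admissible on an oscillation of energy $h_0$ with $T'(h_0)\ne0$. For every sufficiently small $w>0$, a single follower that senses this leader with weight $w$ has a periodic motion that does not synchronize.

*Proof:* Take $s=0$ and $\tilde a=0$, and use the coordinates $\vartheta=t/T(h)\bmod1$ and $h$. Let $\Pi_w$ be the follower's map over one period of the leader. As $w\to0$, its lift converges in $C^1$ to

$$(\vartheta,h)\mapsto\big(\vartheta+T(h_0)/T(h),\,h\big).$$

By the implicit function theorem, the points near $h=h_0$ whose angle advances by exactly $1$ form a closed $C^1$ curve $h=h_w(\vartheta)$. Let $e(\vartheta)$ be the energy increment under $\Pi_w$ on this curve. The zeros of $e$ correspond to fixed points of $\Pi_w$.

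The leader's initial state gives one zero. It is simple, since otherwise the tangent to the curve would be an eigenvector of $D\Pi_w$ with eigenvalue $1$, contrary to admissibility. A periodic function with a simple zero has a second zero, and this gives the required motion. ■

### D. Constant Gains

We next determine when the gain can be constant, as it is in [1]. Let $f\in C^1$, and let $\Omega$ be the orbit of one oscillation $q$, with least period $T$ and range $J$. As before, $p=f'(q)$ and $\psi=\dot q$. Since $\psi$ has two zeros per period, Property 4 gives

$$0\in\{E_3,E_4\}. \tag{21}$$

*Lemma 4:* A constant gain $G=[k_P,k_D]$ is admissible on $\Omega$ if and only if $k_D>0$, $k_P=0$, and

$$|\Delta(E)|\le2\qquad\text{for all }E\ge0. \tag{22}$$

If $k_D>0$ and $G$ is not admissible, then the synchronized motion is unstable on some rooted graph.

*Proof:* The monodromy matrix $\mathcal M(\lambda)$ of (14) has determinant $e^{-\lambda k_DT}$, so $k_D>0$ is necessary. Rescaling $\lambda$, assume that $k_D=1$. The substitution $\delta=e^{-\lambda t/2}y$ gives (2) with $E=\lambda k_P-\lambda^2/4$.

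Suppose that $\Lambda_G\le0$ on the open right half plane. By continuity, for imaginary $\lambda$ both multipliers of (2) have modulus at most $1$. Their product is $1$, so $\Delta(E)\in[-2,2]$ and $E$ is real. This gives $k_P=0$ and (22). If either condition fails, Lemmas 1 and 2 therefore give an unstable network.

Conversely, assume $k_P=0$ and (22). For $\operatorname{Re}\lambda\ge0$,

$$\frac d{dt}(|\delta|^2+|\dot\delta|^2)\le(1+\max|p|)(|\delta|^2+|\dot\delta|^2).$$

For each $k$, the entire function $\operatorname{tr}\mathcal M(\lambda)^k$ is thus bounded on the closed right half plane. By (22), its modulus is at most $2$ on the imaginary axis. The Phragmén–Lindelöf principle extends this bound to the half plane. Letting $k\to\infty$ shows that no multiplier there exceeds $1$ in modulus.

Suppose that a multiplier $z_0$ has modulus $1$ at an interior point. It is simple, because $|\det\mathcal M|<1$. It is therefore locally analytic, and locally constant by the maximum principle. It follows that

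$$z_0^2-z_0\operatorname{tr}\mathcal M(\lambda)+e^{-\lambda T}=0\qquad\text{for all }\lambda\in\mathbb C.$$

Setting $\lambda=0$ gives $z_0=1$. Hence $\Delta(-\lambda^2/4)=2\cosh(\lambda T/2)$, so $\Delta>2$ on the negative axis. This contradicts $\Delta(E_0)=2$, since $E_0<0$ by (21). ■

*Theorem 3:* Let $f\in C^1$, and consider an oscillation with range $J$. Suppose that, on $J$, the force has one of the forms

$$\alpha(q-q_*),\qquad \frac\alpha\beta\sinh\beta(q-q_*),\qquad\frac{\alpha}{3\beta}\big(e^{\beta(q-q_*)}-e^{-2\beta(q-q_*)}\big), \tag{23}$$

with $\alpha>0$ and $\beta\ne0$. Then $G=[0,1]$ is admissible on this oscillation.

Conversely, suppose that some constant gain is admissible on this oscillation, and that at least one of the following holds:

1. $f$ is odd about the midpoint of $J$;
2. some constant gain is admissible on a second oscillation whose range lies in the interior of $J$.

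Then $f$ has one of the forms (23) on $J$.

*Proof:* Write $\psi^2=W(q)$, where $W=2(h-U)$. Then $W'=-2f$, and $W$ is positive inside $J$ and zero at its endpoints. Every quadratic form $F$ in two solutions of (2) satisfies

$$\frac d{dt}\big[\ddot F+2(E+p)F\big]+2(E+p)\dot F=0. \tag{24}$$

The bracket is $C^1$ even if $p$ is only continuous, since it equals twice the same form evaluated at the derivatives of the two solutions.

*Step 1: sufficiency.* Translation and scaling reduce (23) to $q$, $\sinh q$ and $e^q-e^{-2q}$. In each case we exhibit, for every $E>0$, a positive $T$-periodic solution of (24).

For $f=q$, take $F=1$. For $f=\sinh q$, take $F=E+\psi^2/4$. Here $\psi^2$ solves (24) at $E=0$, and the coefficient of $E$ is $2\psi\dot\psi+2\dot p=0$.

For $f=e^q-e^{-2q}$, put $u=e^q$, $v=e^{-2q}$ and $U=u+v/2$. Then $p=u+2v$, $W=2h-2u-v$, and

$$\ddot p+3p^2=Wf'''-ff''+3f'^2=2h(u+8v)=10hp+4hW-8h^2.$$

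Comparing powers of $E$ shows that

$$F=E^2+\tfrac12(5h-p)E+\tfrac12h\psi^2$$

solves (24). It is positive because $0<p\le4U\le4h$.

If $|\Delta(E)|>2$ for some $E>0$, then (2) has real Floquet solutions $y_\pm$ with multipliers off the unit circle. The solutions of (24) are spanned by $y_+^2$, $y_+y_-$ and $y_-^2$, so the periodic solution $F$ is a multiple of $y_+y_-$. But $y_+$ has zeros, by Sturm comparison with $\psi$. This contradiction proves (22), and Lemma 4 applies.

*Step 2: the constraint from one oscillation.* Assume (22). By (21), $E_4=0$ and all gaps with $k\ge3$ are empty. Thus $\mu_1,\mu_2\le0$, while $\mu_k$ is a positive constant for $k\ge3$.

For solutions $y_1,y_2$ with Wronskian $1$, the quantity in Property 5 is

$$y_1(t)y_2(t+T)-y_2(t)y_1(t+T).$$

This is a quadratic form in $y_1(t),y_2(t)$ with constant coefficients. Dividing by the factors independent of $t$, we find that

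$$F=(E-\mu_1(t))(E-\mu_2(t))=E^2+F_1E+F_2$$

is such a form for every $E\le0$. In particular, $F_1,F_2\in C^2$.

At $E=0$, take $y_1=\psi$. Then $y_2(t+T)-y_2(t)$ is a constant multiple of $\psi$, so

$$F_2=\mu_1\mu_2=c\,\psi^2\qquad\text{for a constant }c\ge0. \tag{25}$$

The coefficient of $E^2$ in (24) shows that $p+2F_1$ is constant. Hence $p\in C^2$, and $W\in C^4$ inside $J$. The coefficient of $E$ then shows that $\ddot p+3p^2-c_0p-8c\psi^2$ is constant for some $c_0$. Substituting $p=-W''/2$, $\dot q^2=W$ and $\ddot q=W'/2$, we get

$$N[W]:=2WW''''+W'W'''-3W''^2=c_1W''-32cW+c_2 \tag{26}$$

for constants $c_1,c_2$. Since $W>0$ inside $J$, this differential equation makes $W$ analytic there.

*Step 3: the symmetric case.* Under condition 1, $p$ has period $T/2$. The monodromy matrix of (2) is then a square, so $\Delta\ge-2$ on the real line. Hence $E_1=E_2<0$ and $\mu_1\equiv E_1$.

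By (25), $\mu_2=cW/E_1$. Since $p-2(\mu_1+\mu_2)$ is constant, differentiation with respect to $q$ gives

$$f''=\gamma f,\qquad\gamma=-4c/E_1\ge0. \tag{27}$$

As $f$ is odd about the midpoint and $W$ has an interior maximum, $f$ has the first or second form in (23).

*Step 4: two oscillations.* Under condition 2, the inner oscillation gives an equation of the form (26) for $W-d$, where $d>0$ is constant. We have $N[W]-N[W-d]=2dW''''$. Subtracting the two equations shows that $W''''$ is a linear combination of $W''$, $W$ and $1$. By analyticity, this holds throughout the interior of $J$. Thus $W$ lies in the kernel $\mathcal S$ of

$$\partial_q(\partial_q^2-\mu^2)(\partial_q^2-\nu^2)$$

for some $\mu,\nu\in\mathbb C$. By (26), also $N[W]\in\mathcal S$. There are four cases.

(a) *$\mu\nu\ne0$ and $\mu^2\ne\nu^2$.* A pair of terms $e^{aq}$, $e^{bq}$ in $W$ contributes to $N[W]$ the product of their coefficients times

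$$(a-b)^2(2a+b)(a+2b)\,e^{(a+b)q},$$

while a single exponential contributes nothing by itself. The four sums $a+b$ with $a=\pm\mu$ and $b=\pm\nu$ are distinct. Such a sum lies in $\{0,\pm\mu,\pm\nu\}$ only if $(2a+b)(a+2b)=0$. Every such pair occurring in $W$ must therefore have ratio $-2$ or $-1/2$. Consequently, the nonzero exponents of $W$ lie in a set $\{a,-a\}$ or form a set $\{a,-2a\}$.

(b) *$\mu^2=\nu^2\ne0$.* A term $(A_0+A_1q)e^{\pm\mu q}$ produces $-9\mu^2A_1^2e^{\pm2\mu q}$ in $N[W]$. Hence $A_1=0$.

(c) *Exactly one of $\mu,\nu$ vanishes, say $\nu$.* Then $W=P+A_+e^{\mu q}+A_-e^{-\mu q}$ with $\deg P\le2$. The coefficient of $e^{\pm\mu q}$ in $N[W]$ is

$$A_\pm(2\mu^4P\pm\mu^3P'-6\mu^2P''),$$

and it must be constant. So either $P$ is constant or $A_+=A_-=0$.

(d) *$\mu=\nu=0$.* Then $W$ is a polynomial of degree at most four. Degree three is impossible: $N[W]$ would have degree two, while the right side of (26) would have degree three or at most one.

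For degree four, translate $q$ so that $W=\sigma(q^4+b_2q^2+b_1q+b_0)$. Then

$$N[W]=\sigma^2(-288q^4-48b_2q^2+72b_1q)+\text{const}.$$

The coefficients of $q^4$ and $q$ in (26) give $\sigma=c/9>0$ and $b_1=0$. Thus $W$ is even and its only possible local maximum is at $0$, so $J$ is symmetric. Step 3 gives (27), which a cubic $f$ cannot satisfy.

It remains to examine the surviving forms. If $\deg W\le2$, the interior maximum gives the first form in (23). Otherwise,

$$W=A_0+A_1e^{aq}+A_2e^{-aq}\qquad\text{or}\qquad W=A_0+A_1e^{aq}+A_2e^{-2aq}.$$

Since $W$ is real, $a$ is real, except that it may be imaginary in the first expression. In that exceptional case, $W$ is a constant plus a sinusoid and is symmetric about its maximum in $J$. Then $f''=a^2f$ with $a^2<0$ contradicts (27).

For real $a$, the function $W$ is monotone or convex unless $A_1,A_2<0$. With these signs, $f=-W'/2$ has the second or third form in (23). ■

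## IV. Example: A Pendulum Leader

We illustrate the results analytically for $f=\sin q$ and $U=1-\cos q$. For $0<h<2$,

$$T(h)=4\int_0^{\pi/2}\Big(1-\frac h2\sin^2\sigma\Big)^{-1/2}d\sigma,\qquad T'(h)>0.$$

By Theorem 3, no constant gain is admissible at any amplitude. For the velocity coupling $G=[0,1]$ of [1], the failure occurs even with equal weights of any prescribed size.

Arrange $n$ followers in a directed ring, let one of them also sense the leader, and give every edge the weight $w>0$. The eigenvalues of $H$ are $w\mu$, where

$$(1-\mu)^{n-1}(2-\mu)=1.$$

With $\mu=z/n$, the left side converges locally uniformly to $2e^{-z}$. By Hurwitz's theorem, for each fixed integer $k$ there is an eigenvalue

$$\lambda_n=\frac wn\big(\ln2+2\pi\mathrm ik+o(1)\big).$$

Write a solution of (2) as $y=c_1\psi+c_2\chi$ by variation of constants. Then $\dot c_1=E\chi y$ and $\dot c_2=-E\psi y$. Together with (13), this gives

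$$\Delta(E)=2+\gamma^2E+O(E^2),\qquad\gamma=\Big(T'(h)\int_0^T\psi^2dt\Big)^{1/2}>0;$$

see [19] for the related role of $T'$ in wave stability. Setting $E=-\lambda^2/4$, we obtain

$$2T\Lambda_G(\lambda)=\gamma\,|\operatorname{Im}\lambda|-T\operatorname{Re}\lambda+O(|\lambda|^3).$$

Choose $k$ with $2\pi k\gamma>T\ln2$. Then $\Lambda_G(\lambda_n)>0$ for all large $n$. By Lemma 2, for every amplitude and every weight, the synchronized pendulum motion is unstable on all sufficiently long rings.

In contrast, the gain (16), computed once for a compact range of energies in $(0,2)$, achieves local synchronization on all these rings and on every other rooted graph.

## V. Conclusion

The observer-free, network-independent synchronization of [1] extends, in local form, to nonlinear leaders moving on compact invariant sets without equilibria. With at least two degrees of freedom, exponential growth of the leader's variational equation is the only obstruction to an admissible gain. With one degree of freedom, every compact family of smooth conservative oscillations has an admissible gain, but constant gains work on two nested oscillations for only three families of forces. The classification of constant gains for several degrees of freedom, estimates of the domain of attraction, and switching graphs are not treated here.

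## References

[1] H. Wang, "Similarity decomposition approach to oscillatory synchronization for multiple mechanical systems with a virtual leader," arXiv:1402.7305, 2014.

[2] W. Ren, "Synchronization of coupled harmonic oscillators with local interaction," *Automatica*, vol. 44, pp. 3195–3200, 2008.

[3] N. Chopra and M. W. Spong, "Passivity-based control of multi-agent systems," in *Advances in Robot Control*. Springer, 2006, pp. 107–134.

[4] W. Yu, G. Chen, M. Cao, and J. Kurths, "Second-order consensus for multiagent systems with directed topologies and nonlinear dynamics," *IEEE Trans. Syst., Man, Cybern. B*, vol. 40, pp. 881–891, 2010.

[5] Z. Li, W. Ren, X. Liu, and M. Fu, "Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols," *IEEE Trans. Autom. Control*, vol. 58, pp. 1786–1791, 2013.

[6] T. Liu and J. Huang, "Adaptive leader-following consensus for uncertain Euler-Lagrange systems under directed switching networks," arXiv:1604.07261, 2016.

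[7] S. Wang and J. Huang, "Adaptive leader-following consensus for multiple Euler-Lagrange systems with an uncertain leader system," arXiv:1909.07851, 2019.

[8] Y. Cao and W. Ren, "Distributed coordinated tracking with reduced interaction via a variable structure approach," *IEEE Trans. Autom. Control*, vol. 57, pp. 33–48, 2012.

[9] H. Wang, W. Ren, and C. C. Cheah, "A differential-cascaded paradigm for control of nonlinear systems," arXiv:2012.14251, 2020.

[10] S. E. Tuna, "Sufficient conditions on observability grammian for synchronization in arrays of coupled time-varying linear systems," arXiv:0811.3496, 2008.

[11] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, pp. 2557–2562, 2009.

[12] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 111046, 2023.

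[13] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.*, vol. 80, pp. 2109–2112, 1998.

[14] R. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[15] V. B. Matveev and M. A. Salle, *Darboux Transformations and Solitons*. Springer, 1991.

[16] H. Hochstadt, "On the determination of a Hill's equation from its spectrum," *Arch. Rational Mech. Anal.*, vol. 19, pp. 353–362, 1965.

[17] H. P. McKean and P. van Moerbeke, "The spectrum of Hill's equation," *Invent. Math.*, vol. 30, pp. 217–274, 1975.

[18] C. Marchionna and S. Panizzi, "On the instability tongues of the Hill equation coupled with a conservative nonlinear oscillator," arXiv:1905.13632, 2019.

[19] C. K. R. T. Jones, R. Marangell, P. D. Miller, and R. G. Plaza, "Spectral and modulational stability of periodic wavetrains for the nonlinear Klein-Gordon equation," arXiv:1312.1132, 2013.

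[20] A. V. Zhiber and A. B. Shabat, "Klein–Gordon equations with a nontrivial group," *Soviet Phys. Dokl.*, vol. 24, pp. 607–609, 1979.

[21] B. Gabai, D. Mazáč, A. Shieber, P. Vieira, and Y. Zhou, "No particle production in two dimensions: Recursion relations and multi-Regge limit," arXiv:1803.03578, 2018.

[22] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, pp. 655–661, 2005.

[23] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, pp. 49–59, 1987.

[24] M. S. P. Eastham, *The Spectral Theory of Periodic Differential Equations*. Scottish Academic Press, 1973.

[25] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*. Academic Press, 1987.

[26] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

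[27] R. Bowen and P. Walters, "Expansive one-parameter flows," *J. Differential Equations*, vol. 12, pp. 180–193, 1972.

[28] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
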